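# Complete Calculi for Causal Relevance and Their Exact Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give sound and complete calculi for causal relevance over strong recursive, recursive and uniquely solvable causal models. They replace Bonet's calculi, which we show to be incomplete. For the two recursive classes we then determine the cost of complete reasoning. If each statement concerns one effect variable, an axiom about paths yields completeness, Boolean models suffice, and validity is coNP-complete. If statements may concern two or more effect variables, validity is EXPSPACE-complete, and domains of doubly exponential size are necessary and sufficient. We apply these results to the identification of causal structure.

## 1 Introduction

Can a manipulation of $X$ ever change $Y$ while $Z$ is held fixed? Galles and Pearl [5] proposed axioms for the negative answer, written $(X\nrightarrow Y|Z)$. Bonet added three axioms and two rules, and stated that the resulting systems are complete for strong recursive and for recursive models [2, Theorems 7 and 10]. He left open completeness for all uniquely solvable models, and asked which axioms could replace his two rules.

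We show that both completeness statements fail on six variables, and we give complete calculi for all three classes. Our main result is a dichotomy for the two recursive classes, according to the size of the *target* $Y$. Here $n$ is the number of variables.

| Targets | Validity | Domain size needed |
|---|---|---|
| one variable | coNP-complete | $2$ |
| at most $k\ge2$ variables, or unrestricted | EXPSPACE-complete | $2^{2^{\Theta(n)}}$ |

The closest other work is Halpern's axiomatization of counterfactuals [6]. It covers relevance statements once finite domains are fixed, whereas here a valid formula must hold for all domains. Ibeling and Icard [8] axiomatize a binary influence relation, and Vilasini and Colbeck [13] study a probabilistic relative of the three-place relation. For probabilistic counterfactual languages with summation, satisfiability is NEXPTIME-complete [3].

Section 2 fixes the semantics and Section 3 presents the calculi. Section 4, which contains the main technical work, proves the dichotomy. Section 5 treats identification, and Section 6 summarizes.

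## 2 Model Theory

We use the semantics of [2]. The set $\mathcal X$ of endogenous variables has $n$ elements. Juxtaposition denotes union, and $S^c=\mathcal X\setminus S$.

### 2.1 Causal Models

A model $T$ has a nonempty set of *contexts* $u$, the values of the exogenous variable. Each $V\in\mathcal X$ has a nonempty domain and an equation $V=F_V(V^c;u)$. Setting $S$ to a valuation $s$ replaces the equations of $S$ by constants. The class $\mathcal T_{\rm uniq}$ consists of the models in which every such intervention has exactly one solution in every context. The value of $V$ in that solution is $[s]V$, the context being understood.

A *world* is a valuation $c$ of all variables. A variable $V$ is *natural* at $c$ if $c_V=F_V(c)$, and a set is natural if all its members are.

**Lemma 1 ([5, 6])** *In $\mathcal T_{\rm uniq}$, $[s,[s]W]V=[s]V$ (composition). If $[s,w]V=v$ and $[s,v]W=w$, then $[s]V=v$ (reversibility).*

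The next lemma is the computation behind Bonet's Linearity axiom.

**Lemma 2** *Fix a background intervention, and let $a,b$ be the solutions when $X$ is also set to $x,x'$. Let $U,V,Y$ be disjoint sets of unset variables with $[x',a_U]V=b_V$ and $[x,b_V]U=a_U$. Suppose that $x$ and $x'$ give the same value of $Y$ whenever $U$, $V$ or $UV$ is set in addition. Then $a_Y=b_Y$.*

*Proof:* Using composition and the last hypothesis alternately,
$$a_Y=[x,a_U]Y=[x',a_U]Y=[x',a_U,b_V]Y=[x,a_U,b_V]Y=[x,b_V]Y=[x',b_V]Y=b_Y.\quad∎$$

### 2.2 Language

An *atom* is an expression $(X\nrightarrow Y|Z)$ with $X,Y,Z$ disjoint and $X,Y$ nonempty. Its *source* is $X$ and its *target* is $Y$. We abbreviate $(X\nrightarrow Y|(XY)^c)$ to $(X\nrightarrow Y|*)$. The language $\mathcal L$ consists of the Boolean combinations of atoms. In $\mathcal L_k$, targets have at most $k$ elements.

### 2.3 Interpretations

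**Definition 1** *$T\models(X\nrightarrow Y|Z)$ if $[s]Y=[s']Y$ in every context, whenever $XZ\subseteq S\subseteq Y^c$ and $s,s'$ are valuations of $S$ that agree outside $X$.*

In particular, for single variables, $(V\nrightarrow W|*)$ says that $F_W$ never depends on $V$. The graph of $T$ has an edge $V\to W$ when this atom fails.

### 2.4 Classes of Models

For a DAG $G$, let $\Delta_G$ contain $(V\nrightarrow W|*)$ for all distinct $V,W$ such that $V\to W$ is not an edge. We regard a linear order $\prec$ as a DAG. A model is *strong recursive* if it satisfies some $\Delta_\prec$, and *recursive* if each of its contexts does. The two classes are $\mathcal T_{\rm srec}\subseteq\mathcal T_{\rm rec}$.

A domain can be enlarged by values that no equation outputs and that all equations treat as copies of an old value. This changes the truth of no atom. Hence any models can be given common domains and combined into a *direct sum*, whose contexts are those of the summands [2]. The sum satisfies an atom exactly when every summand does.

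**Lemma 3** *Let $T\models\Delta_G$. Let $V,W$ be distinct variables outside a set $H$, neither a parent of a member of $H$. Then $T\models(V\nrightarrow HW|*)$ if and only if, in every context, changing $V$ at a world where $H$ is natural leaves $F_W$ unchanged.*

*Proof:* Set all variables outside $HW$. Exactly one valuation of $H$ makes $H$ natural, and it depends on neither $V$ nor $W$. The solution consists of this valuation and the resulting value of $F_W$. ∎

## 3 Axiomatizations

All systems below contain the propositional tautologies (A1) and Modus Ponens. Bonet's system $\mathrm{AX}_{\rm uniq}$ also has these axioms:

- A2. $(X\nrightarrow Y|Z)\Rightarrow(X\nrightarrow Y|ZW)$
- A3. $(XW\nrightarrow Y|Z)\Rightarrow(X\nrightarrow Y|Z)$
- A4. $(X\nrightarrow YW|Z)\wedge(X\nrightarrow Y|ZW)\Rightarrow(X\nrightarrow Y|Z)$
- A5. $(X\nrightarrow YW|Z)\wedge(W\nrightarrow Y|ZX)\Rightarrow(X\nrightarrow Y|ZW)$
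- A6. $(X\nrightarrow Y|ZW)\wedge(W\nrightarrow Y|ZX)\Rightarrow(XW\nrightarrow Y|Z)$
- A7. $(X\nrightarrow Y|ZW)\wedge(X\nrightarrow W|ZY)\Rightarrow(X\nrightarrow YW|Z)$
- A8. $(X\nrightarrow Y|ZV)\wedge(X\nrightarrow Y|ZU)\wedge(U\nrightarrow V|ZXW)\wedge(V\nrightarrow U|ZXW)\Rightarrow(X\nrightarrow Y|ZW)$
- A9. $(X\nrightarrow YW|Z)\wedge(X\nrightarrow V|ZYW)\wedge(W\nrightarrow Y|ZX)\Rightarrow(X\nrightarrow YV|Z)$

$\mathrm{AX}_{\rm srec}$ also infers whatever holds in all maximal consistent extensions whose graph is acyclic. $\mathrm{AX}_{\rm rec}$ does the same for extensions whose graph contains the subgraphs called *fragments* in [2, Definition 4].

Axioms A2, A3 and A5–A7 are valid in $\mathcal T_{\rm uniq}$ [5, 2]. We do not assume this of the others, since an intervention may set only part of an auxiliary set. For instance, the Boolean model $W_1=0$, $W_2=XW_1$, $Y=W_2$ violates A4 with $W=W_1W_2$. The following theorem holds even if all instances are admitted.

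**Theorem 4** *Some implication on six variables is valid in $\mathcal T_{\rm uniq}$ and provable in none of $\mathrm{AX}_{\rm uniq}$, $\mathrm{AX}_{\rm rec}$, $\mathrm{AX}_{\rm srec}$.*

*Proof:* Let $G$ have edges $A\to\bar A$ and $B\to\bar B$, and edges from each of $A,\bar A,B,\bar B,C$ to $E$. Let $\Gamma$ consist of $\Delta_G$ and
$$(A\nrightarrow E\bar B|*),\quad(B\nrightarrow EA|*),\quad(A\nrightarrow EB|*),\quad(C\nrightarrow E\bar AB|*).$$
Let $\alpha=(C\nrightarrow E\bar A\bar B|*)$.

Start at a world where $\bar A,\bar B$ are natural. Make $A$ natural, make $B$ natural, and restore $A$. Now change $C$, and undo the first three steps in reverse order. By Lemma 3 and $\Gamma$, no step changes $F_E$. Thus $\Gamma\models\alpha$.

Let $T$ have Boolean $A,B,C,E$, domain $\{0,1,2\}$ for $\bar A,\bar B$, and equations $A=B=C=0$, $\bar A=A$, $\bar B=B$,
$$E=C\cdot\mathbf 1[\bar A=2\text{ or }(\bar B=2\text{ and }A=B=1)].$$
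Lemma 3 gives $T\models\Gamma$.

We check A4, A8 and A9 in $T$. If an atom is true in $T$, its source contains no parent of any target variable other than $E$. The source therefore affects these variables under no intervention. This settles all conclusions whose target omits $E$. In the remaining cases, A4 follows by composition, setting the unset part of $W$ to its unaffected value. So does A9: set $YW$ if $E\in V$, and use A5 and set $W$ if $E\in Y$. Axiom A8 follows from Lemma 2, applied to the unset parts of $U$ and $V$.

Consider a world with $A=\bar A=B=C=1$, $\bar B=2$, and one with $\bar A=2$, $A=B=\bar B=0$. Together with the edges $A\to\bar A$ and $B\to\bar B$, they show that in $T$:

(a) $(C\nrightarrow Y|Z)$ is false if $E\in Y$ and either $Y\subseteq E\bar A$ or $Y\subseteq E\bar BA$;

(b) $(W\nrightarrow Y|Z)$ is false if $\emptyset\ne W\subseteq AB$ and $E\in Y\subseteq E\bar A\bar B$, except possibly when $W=A$ and $Y=E\bar B$.

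Give each atom its truth value in $T$, but declare false the four atoms $(C\nrightarrow E\bar A\bar B|Z)$ with $Z\subseteq AB$. An axiom can now fail only if its conclusion is one of these four. Each such instance has a false premise:

- In A2, A4 and A8, a premise is also one of the four. The same holds for A3, unless its premise is false in $T$.
- The conclusion of A6 cannot have a one-variable source.
- A5 has a false premise by (b), and A7 by (a).
- In A9, if $E\in V$, the second premise is false by (a). If $E\in Y$, the third premise forces $W=A$ and $Y=E\bar B$, and then the first is false by (a).

We obtain a maximal consistent extension of $\Gamma\cup\{\neg\alpha\}$ with acyclic graph $G$. It also has the required fragments: the star into $E$, the single edges into $\bar A$ and $\bar B$, and the empty graph. Indeed, every path in these graphs is one edge leaving a root. A true atom having that root as source and the head in its target must have head $E$, and must contain another parent of $E$ in its target. Hence neither additional rule excludes this extension. ∎

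### 3.1 Axiomatization for $\mathcal L$

We let proofs pass through equations between nested counterfactuals. The method combines Birkhoff's term models [1] with the use of reversibility in [6].

The *terms of sort $V$* are two constants $0_V,1_V$ and the expressions $[s]V$, where $s$ assigns terms of the proper sorts to a set $S\subseteq V^c$. For a set $\Gamma$ of atoms, equations are derived by four rules.

- E1. *Equality:* reflexivity, symmetry, transitivity, and replacement of an argument by an equal term.
- E2. *Composition:* $[s,[s]W]V=[s]V$.
- E3. *Reversibility:* from $[s,w]V=v$ and $[s,v]W=w$ infer $[s]V=v$.
- E4. *Irrelevance:* $[s]V=[s']V$, if $(X\nrightarrow Y|Z)\in\Gamma$, $V\in Y$, $XZ\subseteq S\subseteq Y^c$, and $s,s'$ coincide outside $X$.

Write $\Gamma\Vdash(X\nrightarrow Y|Z)$ if these rules derive
$$[0_S]V=[1_X,0_{S\setminus X}]V\qquad(V\in Y,\ \ XZ\subseteq S\subseteq Y^c).\tag{1}$$

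**Definition 2** *$\mathrm{EX}_{\rm uniq}$ has the axioms $\bigwedge\Gamma\Rightarrow\alpha$ with $\Gamma\Vdash\alpha$. $\mathrm{EX}_{\rm rec}$ has those with $\Gamma\cup\Delta_\prec\Vdash\alpha$ for every $\prec$. The derivations count as part of a proof. $\mathrm{EX}_{\rm srec}$ is $\mathrm{EX}_{\rm uniq}$ together with*

*Acyclicity:* $(V_1\nrightarrow V_2|*)\vee\dots\vee(V_k\nrightarrow V_1|*)$ *for distinct $V_1,\dots,V_k$, $k\ge2$.*

**Theorem 5** *Each of the three systems is sound for its class.*

*Proof:* In any context of a model of $\Gamma$, rules E1–E4 are correct for all values of the constants. Since these values are arbitrary, (1) implies the atom. Every context of a recursive model satisfies some $\Delta_\prec$, and Acyclicity holds in $\mathcal T_{\rm srec}$. ∎

**Completeness**

There are finitely many atoms. So it suffices to realize by a model each truth assignment that satisfies the axioms.

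**Lemma 6** *For every set $\Gamma$ of atoms, some $T_\Gamma\in\mathcal T_{\rm uniq}$ satisfies exactly the atoms $\alpha$ with $\Gamma\Vdash\alpha$.*

*Proof:* Write $\approx$ for derivable equality. Take one context, let the domain of $V$ be its terms modulo $\approx$, and put $F_V(c)=[c_{V^c}]V$.

Given $s$, let $c$ extend $s$ by $c_W=[s]W$ for $W\notin S$. Adding one variable at a time, E1 and E2 give $[c_{S'}]V\approx[s]V$ whenever $S\subseteq S'\subseteq V^c$. Thus $c$ is a solution.

Conversely, suppose that $c$ is natural outside $S$. We show $c_V\approx[c_S]V$ for $V\notin S$ by downward induction on $S$. This is immediate if $S=V^c$. Otherwise choose $W\notin SV$. Induction gives $c_V\approx[c_S,c_W]V$ and $c_W\approx[c_S,c_V]W$, so E3 applies.

Solutions are therefore unique and are named by the terms $[s]V$. Rule E4 gives $T_\Gamma\models\Gamma$. If $T_\Gamma\models\alpha$, the equations (1) are derivable. The converse is soundness. ∎

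**Theorem 7** *Each of the three systems is complete for its class.*

*Proof:* Let $\Gamma$ be the set of true atoms of an assignment satisfying the axioms. For $\mathrm{EX}_{\rm uniq}$, the model $T_\Gamma$ realizes the assignment. Under Acyclicity it is strong recursive. For $\mathrm{EX}_{\rm rec}$, each false atom fails in some $T_{\Gamma\cup\Delta_\prec}$. Take the direct sum of these models over all $\prec$. ∎

### 3.2 Axiomatization for $\mathcal L_1$

Single targets need no equations. For a sequence $\pi=(V_0,\dots,V_m)$ of distinct variables, put
$$\mathrm{Act}(\pi)=\bigwedge_{i<j}\neg\big(V_i\nrightarrow V_j\,\big|\,(V_iV_{i+1}\cdots V_j)^c\big).$$

**Definition 3** *$\mathrm{PX}_{\rm rec}$ has the $\mathcal L_1$ instances of A2, A3 and A6 and, for single variables $X,Y$,*

*Path:* $\neg(X\nrightarrow Y|Z)\Rightarrow\bigvee\{\mathrm{Act}(\pi):\pi\text{ runs from }X\text{ to }Y\text{ and avoids }Z\}$.

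*$\mathrm{PX}_{\rm srec}$ also has Acyclicity.*

Paths play the role of Bonet's fragments, and the completeness proof follows his idea of using one context for each.

**Theorem 8** *$\mathrm{PX}_{\rm rec}$ and $\mathrm{PX}_{\rm srec}$ are sound for their classes.*

*Proof:* Only Path needs proof. Fix a context, with causal order $\prec$, in which $(X\nrightarrow Y|Z)$ fails. Choose a witness with $S$ maximal. Let $x,x'$ be its two values of $X$ and $a,b$ its solutions, so $a_Y\ne b_Y$. Treat the values of $S\setminus X$ as background, and put $P=(SY)^c$. By maximality,
$$[x,p]Y=[x',p]Y\quad\text{for every valuation }p\text{ of a nonempty subset of }P.\tag{2}$$

Every $V\in P$ has $a_V\neq b_V$, by (2) and composition. Hence $X\prec V$. Also $V\prec Y$, since otherwise setting $V$ would not influence $Y$, contrary to (2). List $XPY$ in order as $\pi=(V_0,\dots,V_m)$, and write $a_i=a_{V_i}$, $b_i=b_{V_i}$.

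Suppose that the atom in the $(i,j)$ conjunct of $\mathrm{Act}(\pi)$ holds. Let $d=a$ if $i=0$, and otherwise let $d$ be the solution for $[x',a_i]$. Among the variables preceding $V_j$, the worlds $b,d$ can differ only on $V_i,\dots,V_{j-1}$. Both are natural on $V_{i+1},\dots,V_j$. The atom therefore gives $d_j=b_j$. There are three cases.

- If $i=0$, then $a_j=b_j$, which was excluded.
- If $i>0$ and $j=m$, then $a_Y=[x,a_i]Y=[x',a_i]Y=b_Y$.
- If $0<i<j<m$, then $[x',a_i]V_j=b_j$, and $[x,b_j]V_i=a_i$ because $V_i\prec V_j$. Lemma 2 and (2) give $a_Y=b_Y$.

Each case is contradictory, so $\mathrm{Act}(\pi)$ holds. ∎

**Completeness**

**Theorem 9** *$\mathrm{PX}_{\rm rec}$ and $\mathrm{PX}_{\rm srec}$ are complete for $\mathcal L_1$ over their classes, and over the Boolean models in those classes.*

*Proof:* Fix an assignment satisfying the axioms. For each $\pi$ with $\mathrm{Act}(\pi)$ true, take a Boolean context with equations $V_{i+1}=V_i$ and all other variables equal to $0$. Add a context in which all equations are constant.

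For a single variable $X$, the atom $(X\nrightarrow Y|Z)$ fails in context $\pi$ exactly when a segment of $\pi$ runs from $X$ to $Y$ and avoids $Z$. In that case A2 and $\mathrm{Act}(\pi)$ make the atom false in the assignment. Conversely, Path supplies a context for every such false atom. By A2, A3 and A6, an atom with a larger source $X$ is equivalent to $\bigwedge_{V\in X}(V\nrightarrow Y|ZX\setminus V)$. So the model realizes the assignment. Under Acyclicity its graph is acyclic. ∎

## 4 Complexity

The list $\mathcal X$ is now part of the input. The following is our main theorem.

**Theorem 10** *Over each of $\mathcal T_{\rm rec}$ and $\mathcal T_{\rm srec}$:*

*(i) Validity for $\mathcal L_1$ is coNP-complete.*

*(ii) Validity for $\mathcal L$, and for each $\mathcal L_k$ with $k\ge2$, is EXPSPACE-complete.*

*(iii) Every satisfiable formula has a model with at most $2^{2^{n-1}}+1$ values per variable. For each $\ell\geq1$, some satisfiable set of $\mathcal L_2$ literals on $O(\ell)$ variables forces a domain with at least $2^{2^\ell-1}$ values.*

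*Both hardness results hold for implications $\bigwedge\Gamma\Rightarrow\alpha$ between atoms, with $\alpha\in\mathcal L_1$.*

### 4.1 Single Targets and Upper Bounds

*Proof of (i):* In the model of Theorem 9, keep the constant context and one path for each false atom occurring in a given formula. This gives a certificate of satisfiability that can be checked in polynomial time.

For hardness we use paths avoiding forbidden pairs [4]. Given a 3-CNF formula, let $G$ have a source $X$, one layer of literal occurrences per clause, and a sink $Y$. Join consecutive layers completely. Let $\Gamma$ consist of $\Delta_G$ and the atoms $(V\nrightarrow W|\emptyset)$ for complementary occurrences $V,W$. If $(X\nrightarrow Y|\emptyset)$ fails in a model of $\Gamma$, Path gives a consistent choice of one literal per clause. Conversely, the path context of such a choice is a countermodel. ∎

*Proof of the upper bounds in (ii) and (iii):* Fix a set $\Gamma$ of atoms and an order $V_1\prec\dots\prec V_n$. Let $\mathbb G_i$ consist of two constants $0_i,1_i$ and all expressions $f_i(t_1,\dots,t_{i-1})$ with $t_j\in\mathbb G_j$. By induction $|\mathbb G_i|=2^{2^{i-1}}+1$, and each member has at most $2^{i-1}$ function symbols and constants.

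For an assignment $s$ of such expressions to $S$, put $\langle s\rangle_i=s_i$ if $V_i\in S$. Otherwise put $\langle s\rangle_i=f_i(\langle s\rangle_1,\dots,\langle s\rangle_{i-1})$. Recursively, let $\sim_i$ be connectedness in the graph on $\mathbb G_i$ that joins

- $f_i(t)$ to $f_i(t')$, if $t_j\sim_jt'_j$ for all $j<i$;
- $\langle s\rangle_i$ to $\langle s'\rangle_i$, if $V_i,S,s,s'$ meet the conditions of E4.

The quotients, with equations $f_i$, form a model $T(\Gamma,\prec)$ of $\Gamma\cup\Delta_\prec$. In any context of any model of $\Gamma\cup\Delta_\prec$, related expressions have equal values, whatever the values of the constants. Consequently the following are equivalent:

- $\Gamma\cup\Delta_\prec\models\alpha$;
- $T(\Gamma,\prec)\models\alpha$;
- $\langle0_S\rangle_i\sim_i\langle1_X,0_{S\setminus X}\rangle_i$ for all $V_i$ and $S$ as in (1).

Reachability among $M$ vertices takes space $O(\log^2M)$, apart from the edge test [12]. Edges of the second kind are tested by enumerating $S,s,s'$ and the atoms of $\Gamma$. Those of the first kind need calls to $\sim_j$ with $j<i$. The recursion has depth $n$, so exponential space suffices.

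By direct sums, a formula is satisfiable in $\mathcal T_{\rm rec}$ exactly when some satisfying assignment to its atoms has the following property: with $\Gamma$ the true atoms, each false atom fails in some $T(\Gamma,\prec)$. For $\mathcal T_{\rm srec}$, a single order must serve for all false atoms. Enumerating assignments and orders gives the space bound. These models also give the domain bound. ∎

### 4.2 Guarded Systems

Lemma 3 turns an atom into permission to change a variable while certain others are natural. The resulting puzzles resemble the constraint logic of Hearn and Demaine [7], but have unrestricted domains.

**Definition 4** *A guarded system consists of a DAG on a set $B$, a nonempty set $N\subseteq B$, a variable $C\in B\setminus N$, rules $(V,H)$, and side conditions $(V,H,W)$ with $W\in N$. The set $H\subseteq B$ is called the guard. The variables $V,W$ are distinct, lie outside $H$, and are not parents of members of $H$. The variable $C$ is a root, has no descendant in $N$, and lies in no guard.*

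A *realization* gives each variable a domain and a function of its parents. For each side condition $(V,H,W)$, changing $V$ while $H$ is natural must leave $F_W$ unchanged.

A *move* by the rule $(V,H)$ changes $V$ arbitrarily at a world where $H$ is natural. Moves are reversible. A world is *initial* if $N$ is natural. A realization *passes* if moves connect every initial world to every world that differs from it only at $C$. Otherwise it *fails*.

**Lemma 11** *Let a guarded system have guards of size at most $h$. In polynomial time one can compute atoms $\Gamma\subseteq\mathcal L_{h+1}$ and $\alpha\in\mathcal L_1$ on $O(|B|)$ variables, such that all models of $\Gamma$ are strong recursive and:*

*(a) a failing realization yields a model of $\Gamma\cup\{\neg\alpha\}$;*

*(b) every such model yields a failing realization with the same domains on $B$.*

*Proof:* List $N$ in topological order as $N_1,\dots,N_m$. Add variables $M_0,\dots,M_{m-1},Y$, edges from all of $B$ to $Y$, and the chain
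$$M_0\to N_1\to M_1\to\dots\to M_{m-1}\to N_m\to C.$$
The resulting graph $G$ is acyclic. Let $P$ be the chain without $M_0$, let $Z=B\setminus NC$, and put $\alpha=(M_0\nrightarrow Y|Z)$. The set $\Gamma$ consists of $\Delta_G$ and

- $(V\nrightarrow HY|*)$ for each rule;
- $(V\nrightarrow HW|*)$ for each side condition;
- $(M_0\nrightarrow Y|ZV)$ for each $V\in P$.

(a) Let $a$ be an initial world that witnesses failure, and let $\Omega$ be the set of worlds reachable from it. Give every $N_i$ a second component. The chain copies a value in the domain of $C$ from $M_0$ to $C$, through these components and the $M_i$. The other old functions read and produce first components. For a world $c$, let $\bar c$ be its restriction to $B$ without second components, and put $F_Y(c)=\mathbf 1[\bar c\in\Omega]$.

The first two kinds of atoms hold by Lemma 3. If $Z$ and a member of $P$ are set, $\bar c$ does not depend on $M_0$, so the third kind holds. If only $M_0Z$ is set, with $Z$ as in $a$, then $\bar c$ is $a$ with $C$ replaced by the value of $M_0$. Thus $\alpha$ fails.

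(b) By the third kind of atom, a witness against $\alpha$ sets exactly $M_0Z$. Let it use values $x,z$ and $x',z$, with solutions $a,b$. Then
$$b_Y\neq a_Y=[x,z,a_C]Y=[x',z,a_C]Y.$$
The solution $b'$ of the last intervention differs from $b$ only at $C$ and $Y$.

Fix the context, freeze the $M_i$ at their values in $b$, and give $C$ any constant function. By Lemma 3 this is a realization whose moves preserve $F_Y$. The restriction of $b$ is initial, and it is not connected to that of $b'$. ∎

### 4.3 Simulating Exponential Space

A *queue machine* has a finite alphabet $\Sigma$ with a blank, a start state $q_0$ and an accepting state $q_f\neq q_0$. For each state $q\ne q_f$ and letter $\sigma$ it has one instruction $(q,\sigma)\to(q',\sigma')$, which takes the configuration $(q,\sigma v)$ to $(q',v\sigma')$.

Given a machine and $\ell$ in unary, it is EXPSPACE-hard to decide whether the machine reaches $q_f$ from a blank queue of length $2^\ell$. Indeed, the queue can hold the marked tape of a deterministic Turing machine, with the state recorded at the head. The finite control first writes the input. It then simulates one step per revolution by remembering adjacent cells; compare the clockwise machines of [10].

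The next construction stores the queue by recursively separating even and odd positions, as in Braun trees [11]. It also uses the familiar fact that backward steps do not alter deterministic acceptance [9].

**Lemma 12** *From a machine and $\ell$ in unary one can compute, in polynomial time, a guarded system all of whose realizations pass if and only if the machine accepts. It has no side conditions, and $C$ is isolated. For a fixed machine it has $O(\ell)$ variables and rules.*

*Proof:* **Construction.** The *control graph* has the states as vertices. Each instruction $e:(q,\sigma)\to(q',\sigma')$ adds a path $q-e_1-e_2-q'$ through two new vertices.

A *flag* is a root $P$ with a child $\bar P$ that has no other parent. It is *on* if $P$ is natural and *off* if $\bar P$ is natural. There is a control flag for every vertex; for the flag of $q_0$, the two names are exchanged. There is also a letter flag for every nonblank letter. The letter flags *spell* $\sigma$ if the flag of $\sigma$, if any, is on and the others are off.

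The *registers* are $A_0,\dots,A_\ell$ and $L_i,R_i$ for $0\le i<\ell$. The parents of $A_0$ are the letter flags. The parent of $L_i$ and of $R_i$ is $A_i$, and the parents of $A_{i+1}$ are $L_i,R_i$. Add an isolated $C$, and let $N$ consist of the registers and all $\bar P$.

Registers and letter flags are called *data*. A state *keeps* $A_\ell$, a vertex $e_1$ keeps all $R_i$, and a vertex $e_2$ keeps all $L_i$. The edges carry these tests:

| Edge | Test |
|---|---|
| $q-e_1$ | all $A_i$ and $L_i$ are natural, and $\sigma$ is spelled |
| $e_1-e_2$ | all $L_i$ and $R_i$ are natural |
| $e_2-q'$ | all $A_i$ and $R_i$ are natural, and $\sigma'$ is spelled |

There are three kinds of rules. Each condition says that a certain set is natural, so it is a guard.

1. A data variable not kept by $p$ may change if the flag of $p$ is on and all other control flags are off.
2. For adjacent $p,p'$, the flag of $p'$ may change if that of $p$ is on, the control flags other than these two are off, and the edge's test holds.
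3. $C$ may change if the flag of $q_f$ is on.

**Words.** Let $w\bowtie w'$ interleave two words of equal length, starting with $w$. For $w_\ell=\sigma v$ of length $2^\ell$, define $w_i,o_i$ by $w_{i+1}=w_i\bowtie o_i$. Then $w_0=\sigma$, and $v\mapsto o(v)=(o_i)_{i<\ell}$ is a bijection onto $\prod_{i<\ell}\Sigma^{2^i}$. Let $w'_i$ be $w_i$ with its first letter removed and $\sigma'$ appended. Then
$$w'_0=\sigma',\qquad w'_{i+1}=o_i\bowtie w'_i,\qquad w'_\ell=v\sigma'.\tag{3}$$

**If the machine accepts.** Take any realization and initial world. No $\bar P$ ever moves. So we can switch any flag on or off using just its natural value and its initial value. Let $\kappa_0(\sigma)$ be the value of $F_{A_0}$ when $\sigma$ is spelled in this way, and put
$$\kappa_{i+1}(w\bowtie w')=F_{A_{i+1}}\big(F_{L_i}(\kappa_i(w)),F_{R_i}(\kappa_i(w'))\big).\tag{4}$$

A reachable world *represents* $(q,w)$ if the flag of $q$ is on, the other control flags are off, and $A_\ell=\kappa_\ell(w)$. The initial world represents the starting configuration. From a world representing $(q,\sigma v)$, meet the three tests in turn, spelling $\sigma$ and $\sigma'$ as required and using these values:

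| Test | $A_i$ | $L_i$ | $R_i$ |
|---|---|---|---|
| first | $\kappa_i(w_i)$ | $F_{L_i}(\kappa_i(w_i))$ | $F_{R_i}(\kappa_i(o_i))$ |
| second | $\kappa_i(o_i)$, for $i<\ell$ | $F_{L_i}(\kappa_i(o_i))$ | unchanged |
| third | $\kappa_i(w'_i)$ | unchanged | $F_{R_i}(\kappa_i(w'_i))$ |

Rule 1 permits these settings, and the tests hold by (3) and (4). Each edge is crossed by two uses of rule 2. The resulting world represents $(q',v\sigma')$. So we can reach $q_f$, change $C$, and undo all earlier moves. The realization passes.

**If the machine does not accept.** Let $C$ and the flags be Boolean, with equations $P=0$ and $\bar P=P$. Let registers with index $i$ range over $\Sigma^{2^i}$, with equations $L_i=A_i$, $R_i=A_i$ and $A_{i+1}=L_i\bowtie R_i$. Start with every $P$ and $\bar P$ equal to $1$ and all registers blank. Each flag is then always exactly one of on and off, as determined by $P$. Let $F_{A_0}$ return the letter spelled, and the blank if no letter is spelled. The starting world is initial.

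By induction on moves, either one control flag is on, or two adjacent ones are on and their test holds. In the second case no data can move. The control therefore walks along its graph.

Label a stay at $q$ by $(q,A_\ell)$, a stay at $e_1$ by $(e_1,o^{-1}(R))$, and a stay at $e_2$ by $(e_2,o^{-1}(L))$. The label is constant during the stay. By the tests and (3), it can change only along paths
$$(q,\sigma v)-(e_1,v)-(e_2,v)-(q',v\sigma').$$
By determinism, the machine accepts from one end of such a path exactly when it accepts from the other. Hence the flag of $q_f$ never comes on, $C$ never moves, and the realization fails. ∎

### 4.4 Reducing Targets to Two Variables

Lemmas 11 and 12 already give hardness for $\mathcal L$. For $\mathcal L_2$ we must simulate a conjunctive guard by guards of size one. We give each variable a *door* that allows provisional changes, and a *key* that records its value. The door can close on a new value only after the key has been updated, and the original guard is checked at that update.

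**Lemma 13** *Let a guarded system have $r$ rules, no side conditions, and $C$ isolated. In polynomial time one can compute a system with $O(|B|+r)$ variables and guards of size at most one, such that:*

*(a) every failing realization of the old system extends to a failing realization of the new;*

*(b) every failing realization of the new system restricts to a failing realization of the old.*

*Proof:* **Construction.** Write $B=\{V_1,\dots,V_k\}$. Keep the old DAG and $C$, and add:

- switches $S_0,\dots,S_{k+1}$, where $S_j$ has the single parent $S_{j+2}$ for $j<k$, and $S_k,S_{k+1}$ are roots;
- for each $V\in B$, a root $D_V$ (door) and a variable $K_V$ (key) with parent $V$;
- a variable $J$ whose parents are $S_1,\dots,S_k$ and all doors;
- for each old rule $\rho$, a variable $G_\rho$ whose parents are $B\setminus C$, $S_1,\dots,S_{k+1}$, all doors, and $J$.

Add $S_0$, $J$ and all $G_\rho$ to $N$. Replace the rules by
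$$(S_{j+1},S_j)\ \ (0\le j\le k),\qquad(V,D_V),\ (D_V,K_V)\ \ (V\in B),\qquad(K_V,G_\rho)\ \ (\rho=(V,H)).$$
For each old rule $\rho=(V,H)$, impose these side conditions:

1. for $1\le j\le k$, $(S_j,V_j,G_\rho)$ if $V_j\in H$, and $(S_j,\emptyset,G_\rho)$ otherwise;
2. $(D_V,S_{k+1},G_\rho)$;
3. $(W,J,G_\rho)$ for $W\in B\setminus C$ and for $W=S_{k+1}$.

The requirements of Definition 4 hold. In particular, the only descendant of $C$ is $K_C$.

**Proof of (b).** Suppose that the restriction passes, and let $a$ be initial for the new system. We first show:

> Let $\rho=(V,H)$. Suppose that $H$ and $S_{k+1}$ are natural at $c$, and that $c$ agrees with $a$ on $J$, on $G_\rho$, and on all doors except possibly $D_V$. Then $G_\rho$ is natural at $c$.

Conditions 1 and 2 let us reset $S_1,\dots,S_k,D_V$ to their values in $a$ without changing $F_{G_\rho}$. Now $J$ is natural, so condition 3 lets us reset the remaining parents. Thus $F_{G_\rho}(c)=F_{G_\rho}(a)=c_{G_\rho}$, as claimed.

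Starting from $a$, make $S_1,\dots,S_{k+1}$ natural in turn. An old move by $\rho=(V,H)$ is now simulated as follows:

1. Make $K_V$ natural, and then $D_V$.
2. Change $V$.
3. Make $K_V$ natural again.
4. Restore $D_V$, and then $K_V$.

The set $H$ stays natural throughout, so the claim justifies all three moves of $K_V$. Simulate a sequence of old moves whose net effect is the desired change of $C$. Then undo the switch moves in reverse order. The new realization passes.

**Proof of (a).** Let the initial world $a$ witness failure, and let $\Omega$ be the set of old worlds reachable from it. Let the switches, the doors and the $G_\rho$ be Boolean, and use the equations
$$S_j=1-S_{j+2}\ \ (j<k),\qquad S_k=S_{k+1}=0,\qquad D_V=0,\qquad K_V=V.$$
Let $F_J$ return the tuple of the parents of $J$. Call such a parent *displaced* if it differs from its coordinate in the current value of $J$. For $\rho=(V,H)$, let $F_{G_\rho}=1$ exactly when all of the following hold:

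- each $V_j\in H$ with $S_j$ displaced is natural;
- if $D_V$ is displaced, then $S_{k+1}$ is natural;
- no other door is displaced.

Side conditions 1 and 2 are immediate. Condition 3 holds because nothing is displaced when $J$ is natural.

Extend $a$ to an initial world as follows. Put $S_0=0$ and choose the keys arbitrarily. Give the value $1$ to all other switches, all doors, all $G_\rho$ and all coordinates of $J$. The variables $S_0,J,G_\rho$ never move. Two invariants hold at every reachable world $c$.

*The sequence $S_0,\dots,S_{k+1}$ is nondecreasing.* In such a sequence, $S_j$ is natural only if $S_j=0$ and either $S_{j+2}=1$ or $j\geq k$. A permitted change of $S_{j+1}$ therefore keeps the sequence nondecreasing. In particular, if $S_{k+1}$ is natural, all of $S_1,\dots,S_k$ are displaced.

*The old world $\hat c$ lies in $\Omega$*, where $\hat c_V=c_V$ if $c_{D_V}=1$, and $\hat c_V=c_{K_V}$ otherwise. Moving $V$ requires $D_V=0$, and moving $D_V$ requires $K_V=V$. Neither changes $\hat c$. So $\hat c$ can change only when some $K_V$ moves under a guard $G_\rho$ while $D_V=0$. Then $F_{G_\rho}=1$ and $D_V$ is displaced. Hence $S_{k+1}$ is natural, all of $S_1,\dots,S_k$ are displaced, and $H$ is natural at $c$. The other doors equal $1$, so $c$ and $\hat c$ agree on $B\setminus V$. Thus $H$ is natural at $\hat c$, and the change of $\hat c$ is an old move.

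If a world differs from the initial one only at $C$, then $\hat c$ is its restriction to $B$. By the choice of $a$, one such restriction lies outside $\Omega$. The new realization fails. ∎

*Proof of the lower bounds in Theorem 10:* Apply Lemmas 12, 13 and 11 in this order. They produce $\Gamma\subseteq\mathcal L_2$ and $\alpha\in\mathcal L_1$ such that, over either class, $\Gamma\models\alpha$ exactly when the machine accepts. This proves (ii).

For (iii), take a counter with blank $0$. It first writes a marker $\#$. In each revolution it then increments the binary word formed by the other cells, wrapping around on overflow. On a queue of length $2^\ell$ it visits, in one state $q$, all $2^{2^\ell-1}$ words $z=v\#$ with $v$ binary.

Form a second machine that simulates the counter with every letter doubled, and accepts if the two letters of a pair ever differ. From a blank queue of length $2^{\ell+1}$ it never accepts, and it visits every $(q,z\bowtie z)$. The corresponding set $\Gamma\cup\{\neg\alpha\}$ is therefore satisfiable, and it has $O(\ell)$ variables.

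By Lemmas 11(b) and 13(b), any model of this set gives a failing realization of the system in Lemma 12, with the same domain for $A_\ell$. Suppose that $\kappa_\ell(z)=\kappa_\ell(z')$ for two distinct words as above. By (4), a world representing $(q,z\bowtie z)$ also represents $(q,z\bowtie z')$, from which the machine accepts. If $A_\ell$ had fewer than $2^{2^\ell-1}$ values, such a collision would occur for every initial world, and the realization would pass. ∎

## 5 Applications

Bonet proposed using relevance information to test recursiveness and to identify edges [2, Section 4]. Our results give exact procedures for both tasks and determine their cost.

**Corollary 14** *Let $\Lambda$ be a given set of literals. Over either recursive class, the following problems are EXPSPACE-complete, already for $\Lambda\subseteq\mathcal L_2$:*

*(i) whether $\Lambda$ has a model;*

*(ii) given that it has one, whether a specified edge occurs in all its models.*

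*For $\Lambda\subseteq\mathcal L_1$ they lie in NP and coNP, respectively.*

*Proof:* An edge is expressed by a negative literal of $\mathcal L_1$. So everything except hardness of (ii) follows from Theorem 10.

Take a hard instance $\Gamma$, $\alpha=(M_0\nrightarrow Y|Z)$, and add a variable $I$. Insert $I$ in the third argument of every atom of $\Gamma$. Let $\Lambda$ consist of these atoms, $\neg\alpha$, and $(I\nrightarrow V|*)$ for all old $V\ne Y$. The path model $M_0\to I\to Y$ satisfies $\Lambda$.

In a model of $\Lambda$ without the edge $I\to Y$, the variable $I$ has no children. Deleting it gives a model of $\Gamma\cup\{\neg\alpha\}$. Conversely, an isolated $I$ can be added to any such model. So the edge is forced exactly when $\Gamma\models\alpha$. ∎

Theorem 10 also explains why Section 3.1 uses auxiliary terms. There are at most $4^n$ atoms. Consider a calculus that derives atoms from earlier atoms by steps checkable in polynomial time. Its consequence problem lies in NEXPTIME, since no atom need be derived twice. Unless NEXPTIME equals EXPSPACE, it cannot be sound and complete for $\mathcal L_2$, even when the premises specify a causal order.

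## 6 Summary

We gave sound and complete calculi for $\mathcal T_{\rm srec}$, $\mathcal T_{\rm rec}$ and $\mathcal T_{\rm uniq}$. For single targets, Path and Acyclicity replace the two rules of [2]. Over the recursive classes, a second target variable raises the complexity of validity from coNP to EXPSPACE, and the required domain size from two to doubly exponential. Larger targets cause no further increase.

Path fails in the presence of feedback, as the model in [2, Theorem 11] shows. We leave open whether $\mathcal L_1$ has a comparably simple axiomatization over $\mathcal T_{\rm uniq}$.
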